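\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\dep}{\mathsf{dep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Halfspace Depth and the Limit of Incentive Compatibility\\ in Stable School Choice with Feature-based Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study school choice when a student knows how good each college is in each of $d$ features, but has only a belief $\mu$ about the weights of the features. Zhang and Yokoo required that no misreport help her with probability above $1/2$. They showed that deferred acceptance can achieve this for $d=2$, but not in general. We determine what can be achieved for every belief. Consider all algorithms, randomized or not, that never leave a pair blocking with certainty and are strategyproof for students who know their rankings. Over markets of all sizes, the best bound that such an algorithm can guarantee on the probability that a misreport helps is exactly $1-\tau(\mu)$, where $\tau(\mu)$ is the maximum halfspace depth of $\mu$. The same holds for the probability that a given pair blocks. This value is $1-1/d$ for the worst belief, and $5/9$ for uniform weights on three features. A deterministic algorithm attains it. Randomization therefore gives no improvement, although without the incentive requirement it can bring every blocking probability down to $1/2$. For the same class of algorithms with at most $m$ colleges and unrestricted $d$, the best worst-case bound is $1-1/m$ without randomization and $1-(\log m)^{-1+o(1)}$ with it.
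\end{abstract}

\section{Introduction}
Student-proposing deferred acceptance (DA) is widely used in school choice because it is stable and no student gains by misreporting~\cite{GS,DF,Roth,AS}. Both guarantees presume that a student knows her ranking. Zhang and Yokoo~\cite{ZY} introduced a model in which she can score each college on each of $d$ features, but is unsure how much each feature will matter to her. Whether a misreport helps her is then a random event.

They call an algorithm \emph{incentive compatible with rationality} (IC-R) if this event never has probability above $1/2$. For $d=2$, they achieve IC-R by running DA with a proposing order called LOICV. For $d\geq3$, they give a student whose likely comparisons form a cycle, so that any college she receives is probably worse than another one. This leaves open how much incentive compatibility a stable algorithm can have with more than two features.

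Randomization is the usual remedy for such cycles. Any finite set of colleges has a \emph{maximal lottery}, which no college in the set beats with probability above $1/2$~\cite{Fishburn}. A lone student can therefore be protected for every $d$, and one might expect the same in a market.

Our main result is that this fails, and that the best possible guarantee is a classical geometric quantity. We make two requirements. An algorithm must be \emph{minimally stable}, meaning that no pair blocks its output with certainty. It must also be \emph{incentive compatible for informed students} (IC-I), meaning that it is strategyproof for those who do know their rankings. All four methods of~\cite{ZY} meet both. Let $\tau(\mu)$ be the maximum halfspace depth of a student's belief $\mu$. Over markets of all sizes, the best bound that such an algorithm can place on the probability that her misreport helps is exactly
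\[
1-\tau(\mu),
\]
whether or not the algorithm is randomized (Theorem~\ref{thm:exact}). The same value is the best bound on the probability that she blocks with a given college. LOICV attains both bounds for all beliefs at once.

The main work is the lower bound (Theorem~\ref{thm:lower}), since a randomized algorithm may change a student's lottery after any change in anyone's report. We build a market in which the informed students control these changes. The incentives of one kind of student lock probability onto a chosen set of colleges. The incentives of another kind let us close other colleges without releasing that probability. Alternating these moves along nested cycles pushes almost all the probability onto colleges that one attainable college is likely to beat.

We also prove four complementary results. For $d\geq3$, no minimally stable randomized algorithm is IC-R, even if IC-I is dropped (Theorem~\ref{thm:noICR}). For beliefs with a positive density, a guarantee arbitrarily close to $1-\tau(\mu)$ is compatible with a positive approximation of the probability of stability (Theorem~\ref{thm:trim}). With at most $m$ colleges and unrestricted $d$, randomization does help, and we find the best distance of the bound from $1$ up to a power of $\log\log m$ (Theorem~\ref{thm:m}). Finally, without incentive requirements, every blocking probability can be kept at most $1/2$ (Proposition~\ref{prop:half}). Table~\ref{tab:results} summarizes the bounds.

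Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:impossible} proves the impossibility results. Sections~\ref{sec:methods} and~\ref{sec:properties} give the methods that match them, Section~\ref{sec:additional} treats two variations, and Section~\ref{sec:conclusion} lists open questions.

\begin{table}[t]
\caption{Best achievable bounds on the probability that a misreport helps, among minimally stable IC-I algorithms. The bounds for the probability that a pair blocks are the same. The first three rows allow markets of any size.}\label{tab:results}
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Setting} & \textbf{Deterministic} & \textbf{Randomized}\\ \midrule
A given belief $\mu$ & $1-\tau(\mu)$ & $1-\tau(\mu)$\\
Uniform weights on $d$ features & $1-(1-1/d)^{d-1}$ & $1-(1-1/d)^{d-1}$\\
All beliefs on $d$ features & $1-1/d$ & $1-1/d$\\
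All beliefs, all $d$, at most $m$ colleges & $1-1/m$ & $1-(\log m)^{-1+o(1)}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
The closest work is~\cite{ZY}, from which we take the model, the probabilistic view of incentives, and the methods LOICV, HEUF and HERF. Aziz et al.\ studied the probability of stability for uncertain rankings~\cite{Aziz20} and for uncertain pairwise comparisons~\cite{Aziz22}. Stability has also been studied with intransitive preferences~\cite{FGK} and with committees on the college side~\cite{SNL}. Caspari and Khanna~\cite{CK} give conditions on non-standard deterministic choice behavior under which stable and incentive compatible mechanisms exist. Our lower bound allows lotteries, and does not assume that a student's outcome is a function of the colleges she can obtain.

Our market uses two familiar devices. Truncating a list is the standard way to constrain strategyproof stable mechanisms~\cite{AB,HMY}. A student who starts a rejection cycle and is then rejected herself is an interrupter in the sense of Kesten~\cite{Kesten}.

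\subsection{Relationships to Voting}
A belief can be read as an electorate, with one voter for each weight vector. Several of our ingredients come from this reading.
\begin{itemize}
\item The link between supermajority cycles, dimension and central points is classical~\cite{Greenberg,CN}. Lemma~\ref{lem:cycle} and Theorem~\ref{thm:upper} adapt these ideas, which already suffice for deterministic algorithms. The new part of the characterization is its validity for randomized algorithms.
\item Maximal lotteries~\cite{Fishburn} and popular mixed matchings~\cite{KMN} overcome cycles through the minimax theorem. Proposition~\ref{prop:half} uses the same approach.
\item The nested cycles of Lemma~\ref{lem:nested} are the standard iterated blow-up of a directed cycle. The algorithm in Theorem~\ref{thm:m} rests on the feedback set bounds of~\cite{Seymour,ENSS}.
\end{itemize}

\section{The Model}\label{sec:model}
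A \emph{market} consists of a set $N$ of $n$ students, a set $M$ of $m$ colleges with capacities and strict priorities over students, and a number $d\geq2$ of features. Let $\Delta=\{w\in\mathbb{R}^d_{\geq0}:\sum_f w_f=1\}$. An \emph{instance} adds, for each student $s$:
\begin{itemize}
\item a utility vector $u_s(c)\in[0,1]^d$ for each college $c$;
\item a \emph{belief} $\mu_s$, which is a probability distribution on $\Delta$.
\end{itemize}
The weight vector $w$ of student $s$ is drawn from $\mu_s$, independently of other students. We write $c\succ_s c'$ for the event $\ip{w}{u_s(c)}>\ip{w}{u_s(c')}$, and $c\succeq_s c'$ for the weak inequality. Being unmatched ($\mathsf{null}$) is worse than every college. We say that $c$ is \emph{certainly better} than $c'$ if $\Pr[c\succ_s c']=1$. A student is \emph{informed} if one strict ranking of $M$ has probability one. Under any belief, she can report any strict ranking as certain by using the same utilities in all features.

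An algorithm maps each reported instance to a lottery over matchings. Its random choices are independent of the weights, and its running time is unrestricted.

\medskip\noindent\textbf{Stability.} A college $c\neq\pi(s)$ is \emph{available} to $s$ at a matching $\pi$ if it has a free seat or holds a student of lower priority. The pair $(s,c)$ \emph{blocks} if $c$ is available and $c\succ_s\pi(s)$. The probability that no pair blocks is denoted by $\mathsf{ProS}(\pi)$.

\begin{definition}
A matching is \emph{minimally stable} if no pair blocks it with probability one. An algorithm is minimally stable if it outputs only such matchings. It is \emph{$\rho$-stable at $\mu$} if, in every instance, each pair whose student has belief $\mu$ blocks with probability at most $\rho$. This probability is over both the output and the weights.
\end{definition}

Every matching with $\mathsf{ProS}>0$ is minimally stable.

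\medskip\noindent\textbf{Incentive Compatibility.} A student may misreport her utilities and her belief. Let $\pi$ be the output when $s$ is truthful and $\pi'$ the output when she misreports, with all other reports fixed. The \emph{gain probability} is $\Pr[\pi'(s)\succ_s\pi(s)]$, evaluated with her true utilities and belief. For a randomized algorithm, $\pi$ and $\pi'$ are drawn independently. Our lower bounds hold under any other coupling as well.

\begin{definition}
An algorithm is
\begin{enumerate}
\item \textbf{IC-$\rho$ at $\mu$} if, in every instance, every misreport of a student with belief $\mu$ has gain probability at most $\rho$;
\item \textbf{IC-R} if it is IC-$\frac12$ at every belief;
\item \textbf{$\delta$-IC-I} if, for every $i$, no informed student can raise the probability of receiving one of her $i$ best colleges by more than $\delta$ through a misreport. We write \textbf{IC-I} when $\delta=0$.
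\end{enumerate}
\end{definition}

The weakest notion in~\cite{ZY}, called IC-C, forbids a gain probability of one. Every deterministic IC-C algorithm is IC-I, and so is every fixed lottery over such algorithms.

\medskip\noindent\textbf{Depth.} The halfspace depth~\cite{Tukey} of a point $x\in\Delta$, and the maximum depth, are
\[
\dep_\mu(x)=\inf_{v\in\mathbb{R}^d:\ \ip{x}{v}\geq0}\ \Pr_{w\sim\mu}[\ip{w}{v}\geq0],
\qquad
\tau(\mu)=\max_{x\in\Delta}\dep_\mu(x).
\]
Since weights sum to one, $\dep_\mu(x)$ is the infimum of the masses of closed halfspaces containing $x$. Depth is upper semicontinuous, so the maximum exists, and it is continuous when $\mu$ has a density~\cite{DG}.

The centerpoint theorem gives $\tau(\mu)\geq1/d$ for every $\mu$~\cite{Rado}. The mean has depth at least $(1-1/d)^{d-1}$ when $\mu$ is uniform on $\Delta$~\cite{Grunbaum}, and at least $1/e$ when $\mu$ has a log-concave density~\cite{CN}. Every point of $\Delta$ lies in one of the halfspaces $\{w_f\geq1/d\}$, and computing their masses gives
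\begin{equation}\label{eq:values}
\tau(\text{uniform on the vertices of }\Delta)=\frac1d,
\qquad
\tau(\text{uniform on }\Delta)=\Big(1-\frac1d\Big)^{d-1}.
\end{equation}

\medskip\noindent\textbf{Facts about DA.} We use three standard facts about markets in which students have strict, possibly incomplete, lists.
\begin{itemize}
\item[(F1)] The outcome of student-proposing DA does not depend on the order of proposals. It is stable, and every student weakly prefers it to every stable matching~\cite{GS}.
\item[(F2)] All stable matchings leave the same students unmatched~\cite{GSo}.
\item[(F3)] Under DA, no student can improve her outcome, as ranked by her list, by submitting another list~\cite{DF,Roth}.
\end{itemize}

\section{Impossibilities}\label{sec:impossible}
We first construct the utilities of one uncertain student, and then the market around her.

\subsection{Nested Cycles}
Fix a belief $\mu$ and a number $\rho$ with $0\leq\rho<1-\tau(\mu)$. Let
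\[
V=\Big\{v\in\mathbb{R}^d:\ \Pr_{w\sim\mu}[\ip{w}{v}>0]>\rho\Big\}.
\]
This set is closed under multiplication by positive numbers and under addition of nonnegative vectors, and it does not contain $0$. It is also open. Indeed, if $v\in V$, then $\Pr[\ip{w}{v}>\gamma]>\rho$ for some $\gamma>0$, so $V$ contains every vector within $\gamma$ of $v$ in each coordinate.

\begin{lemma}\label{lem:cycle}
There are an integer $k$ with $2\leq k\leq d$ and vectors $y_i\in\mathbb{R}^d$, indexed by $i\in\mathbb{Z}_k$, such that $y_i-y_{i+1}\in V$ for all $i$.
\end{lemma}
\begin{proof}
Let $x\in\Delta$. Since $\dep_\mu(x)<1-\rho$, some $v\in V$ has $\ip{x}{v}\leq0$. As $V$ is open, we may take $\ip{x}{v}<0$. Hence the compact convex sets $\{x\in\Delta:\ip{x}{v}\geq0\}$, for $v\in V$, have no common point. By Helly's theorem in dimension $d-1$, some subfamily of at most $d$ of them has no common point.

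The corresponding vectors satisfy $\max_{x\in\Delta}\min_i\ip{x}{v_i}<0$. By the minimax theorem, a convex combination of them is negative in every coordinate. Discard the vectors with coefficient zero and scale the others by their coefficients. Then add a nonnegative vector to one of them so that the sum becomes zero. This gives $v_0,\dots,v_{k-1}\in V$ with sum zero and $k\leq d$. We have $k\geq2$ because $0\notin V$. Set $y_0=0$ and $y_{i+1}=y_i-v_i$.
\end{proof}

For distinct strings $a,b\in\mathbb{Z}_k^L$, write $a\to b$ if $b_i=a_i+1$ at the first position $i$ where they differ.

\begin{lemma}\label{lem:nested}
For every $L\geq1$, there are vectors $u(a)\in(1/4,1]^d$, for $a\in\mathbb{Z}_k^L$, such that $u(a)-u(b)\in V$ whenever $a\to b$.
\end{lemma}
\begin{proof}
Let $u(a)=(\frac12,\dots,\frac12)+\sum_{i=1}^L\eta^i y_{a_i}$. If $a\to b$ with first difference at position $i$, then
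\[
u(a)-u(b)=\eta^i\big(y_{a_i}-y_{a_i+1}+O(\eta)\big).
\]
Since $V$ is open and closed under positive scaling, any sufficiently small $\eta>0$ works.
\end{proof}

\subsection{Locking and Closing Colleges}\label{sec:market}
Let $A$ be a set of $r$ \emph{main colleges}, and let $\mathcal{D}$ be a family of nonempty subsets of $A$. The market has the following colleges. Priorities are written from highest to lowest, and their unspecified parts are arbitrary.
\begin{center}
\begin{tabular}{lcl}
\toprule
\textbf{College} & \textbf{Capacity} & \textbf{Priority}\\ \midrule
$a\in A$ & $1$ & $q_1,\dots,q_r,\ z,\ p_a$\\
$g_E$, for $E\in\mathcal{D}$ & $1$ & $j'_E$, all students $p_a$, $j_E$\\
$g'_E$, for $E\in\mathcal{D}$ & $1$ & $j_E,\ j'_E$\\
$h$ & $r$ & all students $p_a$, then $q_r,\dots,q_1$\\
$o$ & $n$ & arbitrary\\ \bottomrule
\end{tabular}
\end{center}
Student $z$ is the uncertain student. In every feature, her utility is above $1/4$ for the main colleges, $1/4$ for $o$, and $0$ for the rest. All other students are informed. The next table gives the colleges that they rank above $o$. Two kinds of students have both a long and a short list.
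\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Student} & \textbf{List}\\ \midrule
$p_a$, for $a\in A$ & $a$; then all $g_E$ with $a\in E$, larger sets $E$ first; then $h$\\
$j_E$, for $E\in\mathcal{D}$ & long: $g_E,\ g'_E$ \qquad short: $g_E$\\
$j'_E$, for $E\in\mathcal{D}$ & $g'_E,\ g_E$\\
$q_i$, for $1\leq i\leq r$ & long: $h,\ b_i$ for some $b_i\in A$ \qquad short: $h$\\ \bottomrule
\end{tabular}
\end{center}
A \emph{state} is a choice of these lists with three properties.
\begin{itemize}
\item The sets $E$ for which $j_E$ is short form a chain under inclusion. The largest one, $D$, is the \emph{locked} set. If there is none, then $D=\emptyset$.
\item For some $t\geq0$, the long students among the $q_i$ are exactly $q_1,\dots,q_t$. Their colleges $b_1,\dots,b_t$ are distinct and lie outside $D$. They form the \emph{closed} set $T$.
\item The \emph{free} set $S=A\setminus(D\cup T)$ is nonempty. In particular, $t<r$.
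\end{itemize}

\begin{lemma}\label{lem:market}
Fix a state and a report of $z$, and let $\pi$ be minimally stable.
\begin{itemize}
\item[(a)] Every college in $A\setminus T$ is assigned or available to $z$. Hence she obtains any such college by reporting it as her certain first choice.
\end{itemize}
If $z$ is truthful and $a=\pi(z)$, then the following also hold.
\begin{itemize}
\item[(b)] We have $a\in D\cup S$. The only student at $o$ is $j_D$ if $a\in D$, and $q_{t+1}$ if $a\in S$.
\item[(c)] If $a\in E$ for some $E\in\mathcal{D}$ with $E\supsetneq D$, then $\pi(j_E)\neq g_E$.
\item[(d)] If $a\in S$, then none of $q_1,\dots,q_t$ is at $h$.
\end{itemize}
\end{lemma}
\begin{proof}
College $o$ has room for everyone, so no student has an outcome that is certainly worse than $o$. A college $c\in A\setminus T$ is listed by no informed student except $p_c$, who has lower priority there than $z$. This proves (a).

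Let $z$ be truthful. By (a) and $S\neq\emptyset$, she receives a main college $a$. Regard $o$ as being unmatched, and give $z$ the list consisting of $a$ alone. Then $\pi$ is a stable matching for these lists. We run DA on them and apply (F1) and (F2).

First let every student other than $z$ propose to her first choice. All are accepted, and all colleges other than $o$ become full. Then $z$ proposes to $a$ and displaces $p_a$.

Consider a proposal of any student $p_b$ to a college $g_E$ for which $j_E$ is long. If $j_E$ is still there, then $p_b$ displaces $j_E$, who displaces $j'_E$ from $g'_E$, who in turn displaces $p_b$ from $g_E$. Otherwise $j'_E$ is already there, and $p_b$ is rejected at once. In both cases $p_b$ continues down her list, and $j_E$ has lost $g_E$.

\smallskip\noindent\textbf{Case I}: $a\in D$. The first college $g_E$ on the list of $p_a$ for which $j_E$ is short is $g_D$. She reaches it after proposing to every $g_E$ with $E\supsetneq D$. She displaces $j_D$, who becomes unmatched, and DA ends.

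\smallskip\noindent\textbf{Case II}: $a\notin D$. Every $j_E$ with $a\in E$ is long. So $p_a$ passes all these colleges $g_E$, enters $h$, and displaces $q_1$. Suppose that $q_i$ has just been displaced and $i\leq t$. She takes $b_i$. If $b_i=a$, then $z$ becomes unmatched. Otherwise $q_i$ displaces $p_{b_i}$. Since $b_i\notin D$, that student also reaches $h$, and she displaces $q_{i+1}$. Thus $z$ ends unmatched if $a\in T$. If $a\in S$, then $q_1,\dots,q_{t+1}$ all lose $h$, and only $q_{t+1}$ ends unmatched.

\smallskip
By (F2), $\pi$ has the same unmatched students as this run. This excludes $a\in T$ and proves (b). By (F1), a student who loses her first choice in DA does not have it in $\pi$. This proves (c) and (d).
\end{proof}

Fix an algorithm. For a state $P$ and a set $Y\subseteq A$, let $\lambda_P(Y)$ be the probability that a truthful $z$ receives a college in $Y$ at $P$.

\begin{lemma}\label{lem:moves}
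Let the algorithm be minimally stable and $\delta$-IC-I. Let $P$ be a state with sets $D$, $T$ and $S$.
\begin{enumerate}
\item \textbf{Locking.} Let $E\in\mathcal{D}$ satisfy $D\subsetneq E\subsetneq D\cup S$. Making $j_E$ short gives a state $P'$ with locked set $E$ and free set $S'=S\setminus E$, and
\[
\lambda_{P'}(S')\leq\lambda_P(S')+\delta.
\]
\item \textbf{Closing.} Let $b\in S$, where $|S|\geq2$. Giving $q_{t+1}$ the list $h,b$ gives a state $P'$ with locked set $D$ and free set $S'=S\setminus\{b\}$, and
\[
\lambda_{P'}(S')\leq\lambda_P(S)+\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For locking, let the long list be the true list of $j_E$. At $P'$, if $\pi(z)\in S'$, then $j_E$ is not at $o$ by Lemma~\ref{lem:market}(b), so she has $g_E$. At $P$, she has $g_E$ only if $\pi(z)\in(D\cup S)\setminus E=S'$, by parts (b) and (c). Therefore
\[
\lambda_{P'}(S')\leq\Pr_{P'}[\pi(j_E)=g_E]\leq\Pr_P[\pi(j_E)=g_E]+\delta\leq\lambda_P(S')+\delta.
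\]

For closing, let $h,b$ be the true list of $q=q_{t+1}$, so that $P$ results from a misreport. At $P'$, if $\pi(z)\in S'$, then $q$ misses $h$ by part (d). At $P$, she misses $h$ only if she is at $o$, which requires $\pi(z)\in S$ by part (b). Therefore
\[
\lambda_{P'}(S')\leq\Pr_{P'}[\pi(q)\neq h]\leq\Pr_P[\pi(q)\neq h]+\delta\leq\lambda_P(S)+\delta.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $\mu$ be a belief on $d$ features, let $0\leq\rho<1-\tau(\mu)$, and let $L\geq1$. There is a market with at most $6d^L$ colleges with the following property. For every minimally stable $\delta$-IC-I algorithm, randomized or not, there are an instance, a student $z$ with belief $\mu$, and a college $c$ such that
\begin{enumerate}
\item all other students are informed;
\item $c$ is always assigned or available to $z$, and she obtains it with certainty by a misreport;
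\item under truthful reporting, $\Pr[c\succ_z\pi(z)]\geq\rho-e^{-L/d}-d^L\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k$ from Lemma~\ref{lem:cycle}, let $A=\mathbb{Z}_k^L$, and give $z$ the utilities of Lemma~\ref{lem:nested} on $A$. For a string $\sigma$ of length at most $L$, let $S_\sigma$ be the set of main colleges that begin with $\sigma$. Let $D_\sigma=\emptyset$ for the empty string, and define
\[
D_{\sigma i}=D_\sigma\cup S_{\sigma(i+1)}\qquad\text{for }i\in\mathbb{Z}_k.
\]
For a string $c$ of length $L$, this gives $D_c=\{b:c\to b\}$. Use the market of Section~\ref{sec:market}, with $\mathcal{D}$ consisting of the sets $D_\sigma$ for nonempty $\sigma$. Here $r=k^L$ and $|\mathcal{D}|\leq2r$, so there are at most $5r+2\leq6d^L$ colleges.

Start from the state in which every $j_E$ is long and every $q_i$ is short. Its locked and free sets are $D_\sigma$ and $S_\sigma$ for the empty string $\sigma$. Suppose that we have reached a state $P$ with locked set $D_\sigma$ and free set $S_\sigma$, where $\sigma$ has length less than $L$. Perform the following round.
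\begin{itemize}
\item Choose $i\in\mathbb{Z}_k$ with $\lambda_P(S_{\sigma(i+1)})\geq\lambda_P(S_\sigma)/k$.
\item Lock $D_{\sigma i}$. The free set becomes $S_\sigma\setminus S_{\sigma(i+1)}$, which contains $S_{\sigma i}$.
\item Close the free colleges outside $S_{\sigma i}$, one at a time.
\end{itemize}
The resulting state $P'$ has locked set $D_{\sigma i}$ and free set $S_{\sigma i}$. If the round takes $\ell$ moves, Lemma~\ref{lem:moves} gives
\[
\lambda_{P'}(S_{\sigma i})\leq\Big(1-\frac1k\Big)\lambda_P(S_\sigma)+\ell\delta.
\]
Every move shrinks the free set, so all rounds together take fewer than $r$ moves. After $L$ rounds we reach a state $P^*$ with free set $\{c\}$ and locked set $D_c$, and
\[
\lambda_{P^*}(\{c\})\leq(1-1/k)^L+r\delta\leq e^{-L/d}+d^L\delta.
\]
By Lemma~\ref{lem:market}(b), whenever $z$ does not receive $c$, she receives some $b\in D_c$. For each such $b$, Lemma~\ref{lem:nested} gives $\Pr[c\succ_z b]>\rho$. The output is independent of her weights, so the third claim follows. The second claim is Lemma~\ref{lem:market}(a).
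\end{proof}

\noindent\textbf{Remark.} Every student in this proof can be given the belief $\mu$, and every misreport changes utilities only. The bound therefore holds even if all students share one publicly known belief. Moreover, the proof uses IC-I only for first choices.

\medskip
At the threshold $1/2$, we can dispense with IC-I altogether. For minimally stable algorithms, the next result extends the impossibility of IC-R in~\cite{ZY} to lotteries.

\begin{theorem}\label{thm:noICR}
For $d\geq3$, no minimally stable algorithm, randomized or not, is IC-R.
\end{theorem}
\begin{proof}
It suffices to treat $d=3$, since further features can have weight zero. Use the market of Section~\ref{sec:market} with $A=A_1\cup A_2\cup\{b\}$, where $|A_1|=|A_2|=1000$, and with $\mathcal{D}=\{A_2\}$. For $z$, let $b$ have utility vector $(0.8,0.6,0.4)$. Let the $i$th colleges of $A_1$ and $A_2$ have
\[
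(0.6,0.4,0.8)+10^{-5}i\,(1,-1,0)\qquad\text{and}\qquad(0.4,0.8,0.6)+10^{-5}i\,(1,-1,0),
\]
respectively. Her belief is as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
\textbf{Weights} & \textbf{Probability} & \textbf{Ranking} & \textbf{Preferred within $A_1$ or $A_2$}\\ \midrule
$(1,0,0)$ & $0.45$ & $b\succ A_1\succ A_2$ & larger $i$\\
$(0,1,0)$ & $0.495$ & $A_2\succ b\succ A_1$ & smaller $i$\\
$(0.1,0,0.9)$ & $0.05$ & $A_1\succ A_2\succ b$ & larger $i$\\
$(0,0.1,0.9)$ & $0.005$ & $A_1\succ A_2\succ b$ & smaller $i$\\ \bottomrule
\end{tabular}
\end{center}
Thus $\Pr[A_1\succ A_2]=0.505$, $\Pr[A_2\succ b]=0.55$ and $\Pr[b\succ A_1]=0.945$. Within $A_1$ or $A_2$, a uniformly random college beats any fixed one with probability $0.4995$.

Suppose that the algorithm is minimally stable and IC-R. Let $P$ be the state with $D=A_2$ and $T=\emptyset$. Let $\lambda_1,\lambda_2,\lambda_b$ be the probabilities that $z$ is assigned to $A_1$, $A_2$ and $b$ there. By Lemma~\ref{lem:market}(a), she can obtain any main college. Averaging IC-R over the misreports that obtain the colleges of $A_2$, and applying it to the misreport that obtains $b$, gives
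\[
0.495\lambda_1+0.4995\lambda_2+0.55\lambda_b\leq0.5,
\qquad
0.945\lambda_1+0.45\lambda_2\leq0.5.
\]
Since $\lambda_1+\lambda_2+\lambda_b=1$, the first inequality gives $\lambda_b\leq0.1$. The second gives $0.495\lambda_1\leq0.05+0.45\lambda_b$, so $\lambda_1<0.2$. Hence $\lambda_2>0.7$.

Let $P'$ be obtained by closing $b$, and define $\lambda'_1,\lambda'_2$ in the same way. They sum to one. Averaging IC-R over $A_1$ gives $0.4995\lambda'_1+0.505\lambda'_2\leq0.5$, so $\lambda'_2\leq0.1$.

Now let the true list of $q_1$ be $h,b$. If she is truthful, she gets $h$ with probability at most $0.1$, by Lemma~\ref{lem:market}(d). If she reports the short list, she gets $h$ with probability above $0.7$, by Lemma~\ref{lem:market}(b). Her gain probability exceeds $0.6$, a contradiction.
\end{proof}

\section{Methods}\label{sec:methods}
All our methods are versions of the generalized DA (GDA) of~\cite{ZY}. We state it in an equivalent form that builds the proposing orders in advance.

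\begin{framed}
\noindent\textbf{Generalized Deferred Acceptance}

\noindent\textsc{Input:} a market and the report of each student.
\begin{enumerate}
\item For each student $s$, start with an empty list and $R=M$. While $R\neq\emptyset$, choose a college of $R$ using only her own report, append it to her list, and remove it from $R$.
\item Run student-proposing DA on these lists.
\end{enumerate}
\noindent\textsc{Output:} the resulting matching.
\end{framed}

A method specifies the choice in the first step. Remaining ties are broken in a fixed way. The first two methods below are from~\cite{ZY}.

\medskip\noindent\textbf{Lexicographic Order of Iterated Comparison Vectors (LOICV).} For each $a\in R$, sort the numbers $\Pr[a\succeq_s c]$, for $c\in R\setminus\{a\}$, in increasing order. Choose a college whose vector is lexicographically largest. In particular, this college maximizes $\min_{c\in R}\Pr[a\succeq_s c]$.

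\medskip\noindent\textbf{Higher Expected Utility First (HEUF).} Choose a college of $R$ with the largest expected utility.

\medskip\noindent\textbf{Trimmed HERF.} The method HERF of~\cite{ZY} chooses the college most likely to be best in $R$. We apply it to the central weights only. For a parameter $\epsilon>0$, let
\[
K_s=\{x\in\Delta:\dep_{\mu_s}(x)\geq\tau(\mu_s)-\epsilon\},\qquad\beta_s=\mu_s(K_s).
\]
If $\beta_s>0$, choose $a\in R$ to maximize $\Pr[w\in K_s\text{ and }a\succeq_s c\text{ for all }c\in R]$. If $\beta_s=0$, use LOICV for this student.

\section{Properties of Methods}\label{sec:properties}
Call a list \emph{consistent} if no college precedes one that is certainly better.

\begin{lemma}\label{lem:lists}
If a method, possibly randomized, always produces consistent lists, then GDA is minimally stable and IC-I. If the method is deterministic and $\Pr[a\succeq_s c]\geq\theta$ whenever $a$ precedes $c$ in the truthful list of $s$, then all her gain and blocking probabilities are at most $1-\theta$.
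\end{lemma}
\begin{proof}
Place $\mathsf{null}$ at the end of every list. By (F1), every college available to $s$ follows $\pi(s)$ in her list. This gives minimal stability and the blocking bound. A misreport changes only her own list. By (F3), for fixed lists of the others, it cannot give her an outcome that precedes $\pi(s)$ in her truthful list. This gives the gain bound. It also gives IC-I, since the only consistent list of an informed student is her true ranking.
\end{proof}

\subsection{Incentive Compatibility}
By the definition of depth, for any set $R$ of colleges and any $x\in\Delta$,
\begin{equation}\label{eq:depth}
\text{if $a$ maximizes $\ip{x}{u_s(\cdot)}$ on $R$, then }\Pr[a\succeq_s c]\geq\dep_{\mu_s}(x)\text{ for all }c\in R.
\end{equation}

\begin{theorem}\label{thm:upper}
GDA with LOICV is minimally stable and IC-I. At every belief $\mu$, it is IC-$\rho$ and $\rho$-stable for $\rho=1-\tau(\mu)$. The same holds for HEUF with $\rho=1-\dep_\mu(\mathbb{E}_\mu[w])$.
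\end{theorem}
\begin{proof}
Apply~\eqref{eq:depth} to a point of maximum depth. It shows that some $a\in R$ has $\min_{c\in R}\Pr[a\succeq_s c]\geq\tau(\mu_s)$, so the college chosen by LOICV has this property too. Its lists are consistent because $\tau(\mu_s)>0$. For HEUF, apply~\eqref{eq:depth} to the mean. Its lists are consistent because a certainly better college has a larger expected utility. Lemma~\ref{lem:lists} completes the proof.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:exact}
For every belief $\mu$ and every $\rho\in[0,1]$, the following are equivalent. Algorithms may be randomized and must handle markets of all sizes.
\begin{enumerate}
\item Some minimally stable IC-I algorithm is IC-$\rho$ at $\mu$.
\item Some minimally stable IC-I algorithm is $\rho$-stable at $\mu$.
\item $\rho\geq1-\tau(\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
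If the third statement holds, Theorem~\ref{thm:upper} gives the first two. Otherwise choose $\rho'$ with $\rho<\rho'<1-\tau(\mu)$, and $L$ with $\rho'-e^{-L/d}>\rho$. Theorem~\ref{thm:lower}, applied with $\rho'$ and $\delta=0$, gives a gain probability and a blocking probability above $\rho$.
\end{proof}

In particular, within this class, the threshold $1/2$ is attainable at $\mu$ exactly when $\tau(\mu)\geq1/2$. This always holds for $d=2$, which recovers the IC-R theorem for LOICV in~\cite{ZY}. The second and third rows of Table~\ref{tab:results} follow from~\eqref{eq:values} and the centerpoint theorem. For uniform weights, the simpler method HEUF is also optimal. For every log-concave density, it guarantees $1-1/e$ with any number of features.

\subsection{Probability of Stability}
No deterministic IC-R algorithm has a positive approximation ratio for $\mathsf{ProS}$, even with two features and uniform weights~\cite{ZY}. For beliefs with a positive density, any slack in the incentive bound removes this conflict.

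\begin{theorem}\label{thm:trim}
GDA with trimmed HERF is minimally stable and IC-I. At every belief $\mu$, it is IC-$\rho$ and $\rho$-stable for $\rho=1-\tau(\mu)+\epsilon$. Its output satisfies
\[
\mathsf{ProS}(\pi)\geq\prod_{s\in N}\frac{\beta_s}{m}.
\]
Here $\beta_s$ does not depend on the utilities, and it is positive if $\mu_s$ has a positive density on $\Delta$. If $d=2$, all beliefs are atomless and $\epsilon\leq1/2$, then $\rho=1/2+\epsilon$ and $\mathsf{ProS}(\pi)\geq(2\epsilon/m)^n$.
\end{theorem}
\begin{proof}
Let $\beta_s>0$. At each weight vector some college of $R$ is best, so the chosen college is best on a subset of $K_s$ of mass at least $\beta_s/m$. Hence no college of $R$ is certainly better. Applying~\eqref{eq:depth} to a point of that subset gives the hypothesis of Lemma~\ref{lem:lists} with $\theta=\tau(\mu_s)-\epsilon$. Students with $\beta_s=0$ are covered by the proof of Theorem~\ref{thm:upper}.

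The colleges available to a matched student all belong to the set $R$ from which her college was chosen. She is therefore in no blocking pair with probability at least $\beta_s/m$. An unmatched student has no available college. Independence gives the product bound.

If $\mu_s$ has a positive density, then depth is continuous, so $K_s$ contains a nonempty relatively open subset of $\Delta$, and $\beta_s>0$. If $d=2$ and the first weight has a continuous distribution function $G$, then $\dep_{\mu_s}(x)=\min\{G(x_1),1-G(x_1)\}$. Since $G(w_1)$ is uniform on $[0,1]$, we get $\tau(\mu_s)=1/2$ and $\beta_s=2\epsilon$.
\end{proof}

\section{Additional Issues}\label{sec:additional}
\subsection{A Bounded Number of Colleges}
The markets of Theorem~\ref{thm:lower} grow exponentially with $d$. We show that such growth is necessary for the worst beliefs. We use the following result of Even, Naor, Schieber and Sudan~\cite{ENSS}, which builds on Seymour~\cite{Seymour}. Consider a directed graph on $m\geq4$ vertices with nonnegative vertex weights $y$. Suppose that nonnegative vertex lengths $\ell$ give every directed cycle length at least one. Then a set of weight $O(\log m\log\log m)\sum_c y_c\ell_c$ meets all directed cycles.

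\begin{theorem}\label{thm:m}
Consider minimally stable IC-I algorithms on instances with at most $m$ colleges, where $m\geq4$, with any number of features and any beliefs. The best bound on all gain probabilities is $1-1/m$ for deterministic algorithms. For randomized algorithms it is $1-\gamma_m$, where
\[
\Omega\Big(\frac{1}{\log m\,\log\log m}\Big)\leq\gamma_m\leq O\Big(\frac{(\log\log m)^2}{\log m}\Big).
\]
The same bounds hold for blocking probabilities.
\end{theorem}
\begin{proof}
\textbf{Deterministic algorithms.} Some college of $R$ is best with probability at least $1/m$. So LOICV satisfies Lemma~\ref{lem:lists} with $\theta=1/m$. Conversely, take a lone student and $d=m$. Let the features rank the colleges by the $m$ cyclic shifts of one order, and let her belief be uniform on the vertices of $\Delta$. Whichever college she receives, its predecessor beats it with probability $1-1/m$. That college is available, and minimal stability lets her obtain it by a misreport.

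\smallskip\noindent\textbf{The upper bound on $\gamma_m$.} Apply Theorem~\ref{thm:lower} to the uniform belief on the vertices, with $\rho=1-2/d$, $L=\lceil d\ln d\rceil$ and $\delta=0$. It gives gain and blocking probabilities of at least $1-3/d$. For large $m$, the largest $d$ with $6d^L\leq m$ is $\Omega(\log m/(\log\log m)^2)$.

\smallskip\noindent\textbf{The lower bound on $\gamma_m$.} Fix a student $s$ and a number $\theta\in(0,1)$. Draw an arc from $c$ to $a$ if $\Pr[c\succ_s a]>1-\theta$. At every weight vector, some comparison along any given directed cycle fails. By the union bound, every directed cycle has more than $1/\theta$ vertices. Apply the result above with all lengths equal to $\theta$. For a suitable $\theta=\Omega(1/(\log m\log\log m))$, every weighting then has an acyclic set carrying at least $3/4$ of the weight. By the minimax theorem, there is a random acyclic set $U$ that contains each college with probability at least $3/4$.

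Process the colleges of $U$ in a topological order, and then all the others. When processing $a$, append to the list all unlisted colleges that equal $a$ or are certainly better than $a$, in decreasing order of expected utility. Being certainly better is transitive, so this list is consistent. It also has the following property:
\begin{equation}\label{eq:protected}
\text{if $c\in U$ and $b$ is listed no later than $c$, then }\Pr[b\succeq_s c]\geq\theta.
\end{equation}
To see this, let $a$ be the college being processed when $b$ was appended. Then $a\in U$, and $a$ is no later than $c$ in the topological order. There is no arc from $c$ to $a$, so $\Pr[a\succeq_s c]\geq\theta$. Also $b\succeq_s a$ with probability one.

Run GDA with such lists, drawn independently. By Lemma~\ref{lem:lists}, it is minimally stable and IC-I. By (F1) and~\eqref{eq:protected}, each pair blocks with probability at most $1-3\theta/4$.

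Now fix a misreport, and let $c'$ be its outcome for $s$ in an independent run. Let $c''$ be her outcome when a fresh list drawn for that misreport is used against the other students' lists from the truthful run. Then $c'$ and $c''$ are independent and identically distributed, and they are independent of $U$ and of her truthful list. With probability at least $1/2$, $c''$ is no later than $c'$ in her truthful list. With probability at least $3/4$, $c'\in U\cup\{\mathsf{null}\}$. Both events hold with probability at least $1/4$. By (F3), her truthful outcome is no later than $c''$. By~\eqref{eq:protected}, her gain probability is therefore at most $1-\theta/4$.
\end{proof}

\subsection{Stability without Incentives}
When $\tau(\mu)<1/2$, the blocking bound of Theorem~\ref{thm:exact} can be beaten by dropping IC-I. Its excess over $1/2$ is thus a cost of incentives.

\begin{proposition}\label{prop:half}
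Every instance has a lottery over minimally stable matchings under which each pair blocks with probability at most $1/2$.
\end{proposition}
\begin{proof}
By the minimax theorem, it suffices to treat each weighting $y_{sc}\geq0$ of the pairs. We must find a minimally stable matching whose expected blocking weight is at most half of the total.

Build the list of $s$ by repeatedly choosing $a\in R$ to minimize
\[
\phi_R(a)=\sum_{c\in R}y_{sc}\Pr[c\succ_s a].
\]
Break ties by larger expected utility. A certainly better college has no larger $\phi_R$ and has a larger expected utility, so the list is consistent. Since $\Pr[c\succ_s a]+\Pr[a\succ_s c]\leq1$, we have
\[
\sum_{a\in R}y_{sa}\,\phi_R(a)\leq\frac12\Big(\sum_{c\in R}y_{sc}\Big)^2.
\]
Hence the chosen college has $\phi_R(a)\leq\frac12\sum_{c\in R}y_{sc}$. If this sum is zero, the inequality is immediate.

Run DA on these lists. The outcome is minimally stable. The colleges available to a matched student $s$ lie in the set $R$ from which $\pi(s)$ was chosen, so her expected blocking weight is at most $\phi_R(\pi(s))$. For an unmatched student it is zero. Summing over students completes the proof.
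\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
For minimally stable IC-I algorithms on markets of all sizes, the best guarantee against manipulation by an uncertain student is $1-\tau(\mu)$. The same value governs the probability that a pair blocks. It depends only on her belief, it is attained by LOICV, and randomization cannot improve it.

The exact value relies on IC-I. Without that requirement, we have shown only that minimally stable randomized algorithms cannot be IC-R for $d\geq3$. It is open whether such algorithms can keep all gain probabilities below a constant less than one, independently of $d$ and $m$. The gap of a power of $\log\log m$ in Theorem~\ref{thm:m} also remains.

Our lower bound uses colleges whose priorities disagree in a specific way. It would be useful to characterize the priority structures under which lotteries do improve on $1-\tau(\mu)$.

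\begin{thebibliography}{99}
\bibitem{AS} A. Abdulkadiro\u{g}lu and T. S\"onmez. School choice: A mechanism design approach. \emph{American Economic Review}, 93(3), 2003.
\bibitem{AB} J. Alcalde and S. Barber\`a. Top dominance and the possibility of strategy-proof stable solutions to matching problems. \emph{Economic Theory}, 4(3), 1994.
\bibitem{Aziz22} H. Aziz, P. Bir\'o, T. Fleiner, S. Gaspers, R. de Haan, N. Mattei, and B. Rastegari. Stable matching with uncertain pairwise preferences. \emph{Theoretical Computer Science}, 909, 2022.
\bibitem{Aziz20} H. Aziz, P. Bir\'o, S. Gaspers, R. de Haan, N. Mattei, and B. Rastegari. Stable matching with uncertain linear preferences. \emph{Algorithmica}, 82(5), 2020.
\bibitem{CN} A. Caplin and B. Nalebuff. Aggregation and social choice: A mean voter theorem. \emph{Econometrica}, 59(1), 1991.
\bibitem{CK} G. Caspari and M. Khanna. Nonstandard choice in matching markets. \emph{International Economic Review}, 2025.
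\bibitem{DG} D. L. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Annals of Statistics}, 20(4), 1992.
\bibitem{DF} L. E. Dubins and D. A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly}, 88(7), 1981.
\bibitem{ENSS} G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica}, 20(2), 1998.
\bibitem{FGK} L. Farczadi, K. Georgiou, and J. K\"onemann. Stable marriage with general preferences. \emph{Theory of Computing Systems}, 59(4), 2016.
\bibitem{Fishburn} P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51(4), 1984.
\bibitem{GS} D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 1962.
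\bibitem{GSo} D. Gale and M. Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11(3), 1985.
\bibitem{Greenberg} J. Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47(3), 1979.
\bibitem{Grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10(4), 1960.
\bibitem{HMY} K. Hamada, S. Miyazaki, and H. Yanagisawa. Strategy-proof approximation algorithms for the stable marriage problem with ties and incomplete lists. arXiv:1902.05678, 2019.
\bibitem{KMN} T. Kavitha, J. Mestre, and M. Nasre. Popular mixed matchings. \emph{Theoretical Computer Science}, 412(24), 2011.
\bibitem{Kesten} O. Kesten. School choice with consent. \emph{Quarterly Journal of Economics}, 125(3), 2010.
\bibitem{Rado} R. Rado. A theorem on general measure. \emph{Journal of the London Mathematical Society}, 21, 1946.
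\bibitem{Roth} A. E. Roth. The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research}, 7(4), 1982.
\bibitem{Seymour} P. D. Seymour. Packing directed circuits fractionally. \emph{Combinatorica}, 15(2), 1995.
\bibitem{SNL} H. Song, T. Nguyen, and Y. Lin. Matching with committee preferences. arXiv:2602.19009, 2026.
\bibitem{Tukey} J. W. Tukey. Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, volume 2, 1975.
\bibitem{ZY} Y. Zhang and M. Yokoo. Feature-based uncertainty model for school choice. arXiv:2602.12615, 2026.
\end{thebibliography}

\end{document}
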